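# The exact complexity of a projection descent method with two predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case iteration complexity of the two-predictor projection descent method of Bnouhachem, Ansari and Wen. The feasible set is compact, and its diameter, the size of the operator and the Lipschitz constant are bounded. For every fixed admissible choice of parameters, the worst-case number of iterations needed to visit a point with natural residual at most $\varepsilon$ has order $\varepsilon^{-4}$ on monotone and on pseudomonotone problems. It has order $\varepsilon^{-2}$ on strongly monotone problems with a fixed, sufficiently small modulus. The extragradient method needs only $O(\varepsilon^{-2})$ and $O(\log(1/\varepsilon))$ iterations, respectively. A one-dimensional example shows that the step-size hypothesis in the known convergence theorem cannot be removed. Finally, we give three safeguards that together restore the classical estimates, and we show that each is necessary.

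**MSC:** 49J40; 65K15; 90C60

**Keywords:** variational inequalities; projection method; self-adaptive rules; lower bounds; iteration complexity

## 1 Introduction

Variational inequalities, which go back to Stampacchia [1], give a common form to optimization, complementarity and equilibrium problems (see [2]). When projections onto the feasible set $K$ are cheap, a standard tool is Korpelevich's extragradient method [3],
$$\tilde u^k=P_K[u^k-\rho T(u^k)],\qquad u^{k+1}=P_K[u^k-\rho T(\tilde u^k)].$$
For a Lipschitz pseudomonotone operator and a small fixed $\rho$, each step reduces the squared distance to a solution by a multiple of the squared residual. Residual $\varepsilon$ is therefore reached in $O(\varepsilon^{-2})$ steps, and convergence is linear under strong monotonicity [4]. Projection and contraction methods [5–7] keep this structure and optimize the length of the correction. For monotone equations, Yoon *et al.* [8] recently obtained both kinds of rate from a local test on $T(u^k)-T(\tilde u^k)$. The exponent $2$ is known to be exact for the constant-step extragradient method on monotone problems [9, 10].

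Another line of work inserts a second predictor [11–13]. Building on Fu's method [11], Bnouhachem, Ansari and Wen [12] combined two predictors, an acceptance test designed for them, a mixture of two descent directions and a refined step length. They proved that the cluster points of the first predictors are solutions, provided that the accepted step sizes $\rho_k$ stay away from zero. We know of no complexity bound for this method.

Our purpose is to find out how far that theorem can be improved. For Lipschitz problems on compact sets, and for all admissible parameters, we prove the following.

- The hypothesis $\inf_k\rho_k>0$ cannot be dropped, even for minimizing a strongly convex function of one variable (Theorem 3).
- Under that hypothesis the residuals of the first predictors are square summable, and no better rate holds. Every nonincreasing square-summable sequence is, up to a constant, a lower bound for the residuals on some strongly monotone problem in the plane (Theorem 4).
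- Without the hypothesis, the exact complexity exponent is $4$ for monotone and pseudomonotone problems and $2$ for strongly monotone ones (Corollary 1). The refined step length changes neither exponent.
- In a natural family of safeguarded variants, the classical decrease estimate holds if and only if three conditions are met (Theorem 2 and Proposition 1).

The lower bounds concern this family of algorithms in exact arithmetic. They apply to every point at which the operator is evaluated, including rejected trial points. Slow rotations are the standard hard instances for extragradient methods [9], and instances on which an adaptive rule keeps returning the same step have been used for Polyak's step size [14]. The mechanism used here is specific to two predictors: the first predictor can be almost a solution in cases where the correction makes almost no progress.

## 2 Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $T:K\to\mathbb R^n$ be continuous. We seek $u^*\in K$ with
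$$\langle T(u^*),v-u^*\rangle\ge0\qquad\forall v\in K. \tag{1}$$
The solution set $S^*$ is nonempty. The operator is *pseudomonotone* if $\langle T(u),v-u\rangle\ge0$ implies $\langle T(v),v-u\rangle\ge0$. It is *$m$-strongly monotone*, with $m>0$, if $\langle T(u)-T(v),u-v\rangle\ge m\|u-v\|^2$, and *monotone* if this holds with $m=0$.

For $\Lambda\ge1$, let $\mathcal P(\Lambda)$ be the class of pseudomonotone problems, in any dimension, for which $\operatorname{diam}K$, $\max_K\|T\|$ and the Lipschitz constant of $T$ are at most $\Lambda$. Put
$$e(u,\rho)=u-P_K[u-\rho T(u)],\qquad R(u)=\|e(u,1)\|.$$
The *natural residual* $R$ vanishes exactly on $S^*$. We repeatedly use the fact that $p\in K$ equals $P_K[z]$ if and only if
$$\langle z-p,v-p\rangle\le0\qquad\forall v\in K. \tag{2}$$

**Lemma 1** *For a problem in $\mathcal P(\Lambda)$ and $u,v\in K$, the following hold.*

(a) *If $0<\rho\le\tau$, then $(\rho/\tau)\|e(u,\tau)\|\le\|e(u,\rho)\|\le\|e(u,\tau)\|$.*

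(b) *$\min(\rho,1)R(u)\le\|e(u,\rho)\|\le\Lambda\min(\rho,1)$, and $R$ is $3\Lambda$-Lipschitz.*

(c) *$\langle T(u),u-v\rangle\le2\Lambda R(u)$.*

(d) *If $T$ is $m$-strongly monotone, then $\|u-u^*\|\le(1+\Lambda)R(u)/m$.*

*Proof* Parts (a) and (d) are standard; see [12, Lemma 3] and [2, Theorem 2.3.3]. Part (b) follows from (a) and the nonexpansiveness of $P_K$. For (c), let $p=u-e(u,1)$. By (2), $\langle T(u),p-v\rangle\le\langle e(u,1),p-v\rangle\le\Lambda R(u)$. Also $\langle T(u),u-p\rangle\le\Lambda R(u)$. □

## 3 Algorithm and complexity results

We recall the method of [12], with one added parameter $\theta$ that limits the reduction made in a backtracking step. **The published method is the case $\theta=0$.** The admissible parameters are
$$\nu>1,\quad \mu\in(0,\sqrt2),\quad \sigma,\zeta\in(0,1),\quad 0<\eta_1<\zeta<\eta_2<\nu,$$
$$\gamma\in(0,2),\quad m_1\ge1,\quad\theta\in[0,\sigma],\quad\beta_1,\beta_2\ge0,\quad\beta_1+\beta_2=1 .$$
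The last condition is only a normalization, since rescaling both weights does not change the iterates in [12].

**Algorithm 1**

*Step 1.* Choose $u^0\in K$, and set $k=0$ and $\rho=1$.

*Step 2.* With $u=u^k$, compute
$$\tilde u=P_K[u-\rho T(u)],\quad \bar u=P_K[\tilde u-\rho T(\tilde u)],\quad a=u-\tilde u,\quad b=\tilde u-\bar u .$$
If $b=0$, stop, since $\tilde u\in S^*$.

*Step 3.* Compute
$$r_1=\frac{\rho\,|\langle b,T(u)-T(\tilde u)\rangle-\langle a+b,T(\tilde u)-T(\bar u)\rangle|}{\|b\|^2},\qquad r_2=\frac{\rho\|T(\tilde u)-T(\bar u)\|}{\|b\|}.$$
If $r_1\le\mu^2$ and $r_2\le\nu$, accept the trial and set $(\rho_k,\tilde u^k,\bar u^k)=(\rho,\tilde u,\bar u)$. Otherwise multiply $\rho$ by $\max\{\theta,\sigma/\max(r_1,1)\}$ and return to Step 2.

*Step 4.* Let $d_1=b-\rho(T(\tilde u)-T(\bar u))$ and $d=\beta_1d_1+\beta_2\rho T(\bar u)$, and define
$$\Phi(\alpha)=\min_{y\in K}\{\|y-u\|^2+2\alpha\langle y-\bar u,d\rangle\},\qquad \alpha_1^*=\frac{\langle u-\bar u,d_1\rangle}{\|d_1\|^2}. \tag{3}$$
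Let $\alpha_2^*$ maximize $\Phi$ on $(0,m_1\alpha_1^*]$. Choose $\alpha_k\in\{\alpha_1^*,\alpha_2^*\}$ and set $u^{k+1}=P_K[u-\gamma\alpha_kd]$.

*Step 5.* Keep $\rho$ if $\eta_1<r_2<\eta_2$, and otherwise replace it by $\zeta\rho/r_2$. Increase $k$ and return to Step 2.

**Remark 1** The case $r_2=0$ in Step 5 is left undefined in [12]. We then restart from $\rho=1$; this case never occurs in our examples. In [12] the method also stops when $\|a\|$ at the first trial of an iteration, or $\|b\|$ at any trial, is below a tolerance. We use these tests only in Theorem 3, which shows that they do not certify accuracy.

Iteration $k$ *visits* $u^k$ and the predictors of all its trials. Let $N(\varepsilon)$ be the least $k$ such that iteration $k$ visits a point $v$ with $R(v)\le\varepsilon$. For $u^*\in S^*$, put
$$\Theta_k=\|u^k-u^*\|^2-\|u^{k+1}-u^*\|^2 .$$
Throughout this section the problem belongs to $\mathcal P(\Lambda)$. The letters $c,C$ denote positive constants that depend only on the parameters, on $\Lambda$, and on $m$ where it appears. All results hold for both choices of $\alpha_k$.

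The minimum in (3) is attained only at $u(\alpha)=P_K[u-\alpha d]$. Hence $\Phi$ is concave and differentiable, with $\Phi(0)=0$ and $\Phi'(\alpha)=2\langle u(\alpha)-\bar u,d\rangle$.

The first part of the next lemma follows [12, Theorems 1 and 2]. The second part accounts for the relaxation factor $\gamma$.

**Lemma 2** *At an accepted trial, $\alpha_1^*\ge c_1:=(2-\mu^2)/(1+\nu)^2$ and*
$$\Theta_k\ge\Phi(\gamma\alpha_k)+2\gamma\alpha_k\rho_k\langle T(\bar u),\bar u-u^*\rangle\ge\Phi(\gamma\alpha_k). \tag{4}$$
*Moreover,*
$$\Phi(\gamma\alpha_k)\ge c\max_{0\le\alpha\le2\alpha_1^*}\Phi(\alpha),\qquad \Theta_k\ge c\|b\|^2. \tag{5}$$

*Proof* By (2), $\langle a-\rho T(u),b\rangle\ge0$ and $\langle\rho T(\tilde u),b\rangle\ge\|b\|^2$. Thus $\langle a,b\rangle\ge\|b\|^2+\rho\langle b,T(u)-T(\tilde u)\rangle$, which gives $\langle a+b,d_1\rangle\ge(2-\mu^2)\|b\|^2$. Since $\|d_1\|\le(1+\nu)\|b\|$, we get $\alpha_1^*\ge c_1$.

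The vector $q=b-\rho T(\tilde u)$ satisfies $\langle q,y-\bar u\rangle\le0$ on $K$, and
$$d=\rho T(\bar u)+\beta_1q=d_1-\beta_2q .$$
By strong convexity, the function minimized in (3) has value at least $\Phi(\alpha)+\|u(\alpha)-u^*\|^2$ at $y=u^*$. Together with the first expression for $d$ and pseudomonotonicity, this proves (4). The second expression gives
$$\Phi(\alpha)\ge\Psi(\alpha):=2\alpha\langle u-\bar u,d_1\rangle-\alpha^2\|d_1\|^2,\qquad\Psi(\alpha_1^*)\ge c_1(2-\mu^2)\|b\|^2 .$$

In particular, $\Phi$ is concave and nonnegative on $[0,2\alpha_1^*]$. Therefore
$$\Phi(\gamma\alpha_1^*)\ge\tfrac12\min(\gamma,2-\gamma)\max_{[0,2\alpha_1^*]}\Phi,\qquad \Phi(\alpha_2^*)\ge\Phi(\alpha_1^*)\ge\tfrac12\max_{[0,2\alpha_1^*]}\Phi .$$
It remains to compare $\Phi(\gamma\alpha_2^*)$ with $\Phi(\alpha_2^*)$. Let $w=u-u(\alpha_2^*)$. Then $\Phi(\alpha_2^*)=\|w\|^2+\alpha_2^*\Phi'(\alpha_2^*)$, and $\Phi'(\alpha_2^*)\ge0$ by maximality. For $y\in K$, (2) gives $\alpha_2^*\langle d,y-u(\alpha_2^*)\rangle\ge\langle w,y-u\rangle+\|w\|^2$. Hence
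$$\begin{aligned}\|y-u\|^2+2\gamma\alpha_2^*\langle y-\bar u,d\rangle&\ge\|y-u+\gamma w\|^2+\gamma(2-\gamma)\|w\|^2+\gamma\alpha_2^*\Phi'(\alpha_2^*)\\&\ge\gamma\min(1,2-\gamma)\,\Phi(\alpha_2^*).\end{aligned}$$
Minimizing over $y$ completes the proof. □

Estimate (5) controls $b$ but not $a$. To control $a$ we use the usual one-predictor condition [6–8],
$$\rho\|T(u)-T(\tilde u)\|\le\nu_0\|a\|. \tag{6}$$

**Lemma 3** *If $\beta_2>0$ and the accepted trial satisfies (6) with $\nu_0<1$, then $\Theta_k\ge c\|a\|^2$, where $c$ also depends on $\nu_0$.*

*Proof* Put $s=(1-\nu_0)/4$. By (5), we may assume that $(1+\nu)\|b\|\le\beta_2s\|a\|/2$. Let $y\in K$ and $t=\|y-u\|$. Using $\langle b,T(\tilde u)\rangle\ge0$ and (2), we get
$$\langle y-\bar u,\rho T(\tilde u)\rangle\ge\langle y-\tilde u,\,a-\rho(T(u)-T(\tilde u))\rangle\ge4s\|a\|^2-2t\|a\|.$$
Also $\|d-\beta_2\rho T(\tilde u)\|\le(1+\nu)\|b\|$ and $\|y-\bar u\|\le t+2\|a\|$. It follows that $\langle y-\bar u,d\rangle\ge3\beta_2\|a\|(s\|a\|-t)$. Substituting in (3) and minimizing over $t$ gives
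$$\Phi(\alpha)\ge(6\alpha\beta_2s-9\alpha^2\beta_2^2)\|a\|^2 .$$
Take $\alpha=\min(c_1,s/3)$ and apply (4) and (5). □

In the next lemma, a subscript indicates the trial step size.

**Lemma 4** *The first trial of every iteration is at least $\eta_1/\Lambda$. If a trial $\tau$ is rejected and $\rho$ is the next trial, then*
$$\rho\ge cR(\tilde u_\tau),\qquad \|a_\rho\|\ge c\min\Big\{R(u),\frac{R(\tilde u_\tau)}{\max(\tau,1)}\Big\}. \tag{7}$$
*Every iteration has finitely many trials.*

*Proof* The first claim follows from Step 5 and $r_2\le\rho\Lambda$. At the trial $\tau$, both $r_1$ and $r_2$ are at most
$$X=\tau\Lambda\,\frac{2\|a_\tau\|+\|b_\tau\|}{\|b_\tau\|}.$$
Rejection forces $X>\min(\mu^2,1)$, so $\max(r_1,1)\le CX$ and
$$\rho\ge\frac{\sigma\tau}{\max(r_1,1)}\ge\frac{c\|b_\tau\|}{\|a_\tau\|+\|b_\tau\|}.$$
Lemma 1(b) now gives the first inequality in (7). If $\|a_\tau\|\le\|b_\tau\|$, then $\rho\ge c$ and $\|a_\rho\|\ge cR(u)$. Otherwise Lemma 1(a) gives $\|a_\rho\|\ge(\rho/\tau)\|a_\tau\|\ge c\|b_\tau\|/\tau$, and Lemma 1(b) gives the second inequality.

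Infinitely many trials would tend to zero. Then $\tilde u_\tau\to u$, and (7) would give $R(u)=0$. But in that case $b=0$ at the first trial. □

**Theorem 1** *Apply Algorithm 1 to a problem in $\mathcal P(\Lambda)$, and let $0<\varepsilon\le1$.*

(i) *In all cases, $N(\varepsilon)\le C\varepsilon^{-4}$.*

(ii) *If $\theta\beta_2>0$, or if $T$ is $m$-strongly monotone, then $N(\varepsilon)\le C\varepsilon^{-2}$.*

(iii) *If $\inf_k\rho_k>0$, then $\sum_kR(\tilde u^k)^2<\infty$. If $\theta>0$, then $\sum_kR(\tilde u^k)^4\le C$. In either case, every cluster point of $\{\tilde u^k\}$ solves (1).*

*Proof* Note that $\sum_k\Theta_k\le\Lambda^2$. In (i) and (ii), let $k<N(\varepsilon)$.

(i) Lemma 4 gives $\rho_k\ge c\varepsilon$. Hence $\|b\|\ge c\varepsilon^2$ and $\Theta_k\ge c\varepsilon^4$.

(ii) Suppose first that $\beta_2>0$. If $\rho_k\ge\eta_1/\Lambda$, then $\|b\|\ge c\varepsilon$ and $\Theta_k\ge c\varepsilon^2$. Otherwise (6) holds with $\nu_0=\eta_1$, and $\rho_k$ follows a rejected trial $\tau$.

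This trial is bounded by a constant. Indeed, if $\theta>0$, then $\tau\le\rho_k/\theta\le1/\theta$. If $T$ is strongly monotone, then always $r_2\ge m\rho$, so no trial exceeds $\max(1,\nu/m)$. Thus (7) gives $\|a\|\ge c\varepsilon$, and Lemma 3 gives $\Theta_k\ge c\varepsilon^2$.

Now let $T$ be strongly monotone and $\beta_2=0$. Then $d=d_1$ and $\Phi'\ge\Psi'$, so $\alpha_2^*\ge\alpha_1^*\ge c_1$. Put $t=\|\bar u^k-u^*\|$ and $D_k=\|u^k-u^*\|$. By (4), $\Theta_k\ge c\rho_kt^2$. We also have $t\ge\varepsilon/(3\Lambda)$, $\rho_k\ge c\varepsilon$ and $D_k\le t+2\Lambda\rho_k$. These imply $\varepsilon^2D_k\le C\rho_kt^2$. Hence $D_k^2-D_{k+1}^2\ge c\varepsilon^2D_k$, and so $D_k-D_{k+1}\ge c\varepsilon^2$. Since $D_0\le\Lambda$, the bound follows.

(iii) The first claim follows from (5) and Lemma 1(b). Let $\theta>0$. If $\rho_k$ follows a rejected trial $\tau$, then $\|\tilde u_\tau-\tilde u^k\|\le\Lambda\rho_k/\theta$, so (7) gives $R(\tilde u^k)\le C\rho_k$. This also holds if the first trial is accepted, because $R\le\Lambda$. Therefore $\|b\|\ge cR(\tilde u^k)^2$, and (5) applies. The last claim follows from the continuity of $R$. □

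Let *Algorithm 2* be Algorithm 1 with (6), for a fixed parameter $\nu_0>0$, added to the acceptance conditions of Step 3.

**Theorem 2** *If $\theta>0$, $\beta_2>0$ and $\nu_0<1$, then on $\mathcal P(\Lambda)$ every completed iteration of Algorithm 2 satisfies*
$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-cR(u^k)^2\qquad\forall u^*\in S^*. \tag{8}$$
*Unless the algorithm stops at a solution, $\{u^k\}$ converges to a solution, and it does so linearly if $T$ is strongly monotone.*

*Proof* Lemmas 2 and 3 are unaffected by the new test. Lemma 4 also remains valid, since a failure of (6) forces $X>\nu_0$. By Lemma 3, it suffices to prove $R(u)\le C\|a\|$ at the accepted trial.

This is clear if $\rho_k\ge\eta_1/\Lambda$. Otherwise $\rho_k$ follows a rejected trial $\tau\le\rho_k/\theta\le1/\theta$. Then $\|a\|\ge c\min\{R(u),R(\tilde u_\tau)\}$ by (7), while Lemma 1 gives
$$R(u)\le R(\tilde u_\tau)+3\Lambda\|a_\tau\|\le R(\tilde u_\tau)+3\Lambda\|a\|/\theta .$$
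This proves (8).

Consequently $R(u^k)\to0$, so $\{u^k\}$ has a cluster point in $S^*$. The distance to that point is nonincreasing, so the sequence converges to it. The linear rate follows from Lemma 1(d). □

## 4 Worst-case examples

The parameters of the algorithm are arbitrary but fixed, and the examples may depend on them. We identify $\mathbb R^2$ with $\mathbb C$. Since $\mu^2<2$, a trial with $r_1\ge2$ is always rejected.

**Lemma 5**

(a) *If $d=d_1$ and $u-\alpha d_1\in K$ for $0\le\alpha\le2\alpha_1^*$, then $\alpha_2^*=\alpha_1^*$ and $u^{k+1}=u-\gamma\alpha_1^*d_1$. The equality $d=d_1$ holds if $\beta_2=0$ or $\bar u=\tilde u-\rho T(\tilde u)$.*

(b) *If $T$ is affine with skew-symmetric matrix $M$, then $r_1=2\rho|\langle b,Ma\rangle|/\|b\|^2$.*

(c) *Let $T(x)=i\omega x$ on $\mathbb C$ and $\varphi=\rho\omega>0$. Without projections, the predictors of $x\ne0$ are $(1-i\varphi)x$ and $(1-i\varphi)^2x$. Moreover, $\langle b,Ma\rangle\le0$, $r_1\le2\varphi^2$, $r_2=\varphi$, and*
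$$(1-4\varphi^2)|x|^2\le|x-\alpha d_1|^2\le|x|^2\qquad(0\le\alpha\le2\alpha_1^*).$$

*Proof* In (a), the concave function $\Phi$ equals $\Psi$ on $[0,2\alpha_1^*]$, so $\alpha_1^*$ is its only maximizer. The conditions for $d=d_1$, and part (b), follow by substitution.

In (c), $b=(1-i\varphi)a$ gives $\langle b,Ma\rangle=-\varphi\omega|a|^2$ and the claims on $r_1,r_2$. The vector $d_1=i\varphi(1-i\varphi)^2x$ is orthogonal to the second predictor. Hence $|x-\alpha d_1|^2$ is smallest at $\alpha_1^*$, where it equals $\big(1-4\varphi^2/(1+\varphi^2)^2\big)|x|^2$. □

### 4.1 Convergence to a point that is not a solution

**Example 1** Let $K=[-2,2]$ and $\ell=\min\{(1-\sigma)/6,\mu^2,\eta_1\}$. Let $T$ be continuous and affine on $[1/2,1]$, with
$$T(u)=\ell u\quad(u\le1/2),\qquad T(u)=1+\zeta(u-1)\quad(u\ge1).$$
Then $T$ is the Lipschitz derivative of a strongly convex function, and $S^*=\{0\}$.

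**Theorem 3** *Let $\theta=0$ and $u^0\in(1,3/2]$ in Example 1. Then the sequences $u^k$, $\tilde u^k$ and $\bar u^k$ of Algorithm 1 all converge to $1\notin S^*$. With the stopping tests of Remark 1 and any sufficiently small positive tolerance, the method stops with its iterate and both current predictors larger than $1$.*

*Proof* Suppose that $u=1+t$ with $0<t\le1/2$, and that the first trial is $1$. Then
$$a=1+\zeta t,\qquad\tilde u=(1-\zeta)t,\qquad b=\ell(1-\zeta)t,\qquad r_1=|(1-\ell)a/b-(1+\ell)|.$$
Since $\ell a/b\ge2$, we have $2<(1-2\ell)a/b\le r_1\le a/b$. The trial is rejected, and the next one is $\rho=\sigma/r_1$. As $\sigma\le(1-2\ell)(1-4\ell)$, its displacements $a'=\rho a$ and $b'$ satisfy
$$\sigma b\le a'\le(1-4\ell)b\le\ell t,\qquad0<b'\le a'.$$

Both predictors therefore lie in $(1,u)$, where $T$ has slope $\zeta$. Thus $r_1=r_2=\zeta\rho\le\ell$. The trial is accepted, and Step 5 resets $\rho$ to $1$.

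In one dimension $\alpha_1^*d_1=a'+b'$. By Lemma 5(a), $u^{k+1}=1+t^+$, where
$$(1-4\ell)t\le t^+=t-\gamma(a'+b')\le(1-\gamma\sigma\ell(1-\zeta))t .$$
Induction proves the convergence claim.

The quantities tested in iteration $k$ are, in order, $a_k\ge1$, $b_k$ and $b_k'$. We have $b_k'\le(1-4\ell)b_k\le b_{k+1}$ and $b'_k\to0$. For a tolerance below $b_0$, the first successful test is therefore on some $b_k'$. □

The rejected predictors tend to $0$ in this example, in agreement with Theorem 1.

### 4.2 Strongly monotone problems

**Example 2** Put
$$A=\frac{1+\zeta^2}{1-\zeta},\qquad B=A-(1-\zeta)>0,\qquad\kappa=\gamma B(2A-\gamma B)>0 .$$
Let $t_k>0$ satisfy
$$0\le t_{k+1}-t_k\le\frac\kappa8,\qquad\sum_{k\ge0}t_k^{-2}\le\delta_0:=\min\Big\{\frac1{16},\frac1{2\kappa}\Big\}. \tag{9}$$
The numbers $g_k=1/(A+it_k)$ obey
$$|g_k|\le\tfrac14,\qquad\operatorname{Re}g_k=A|g_k|^2,\qquad|1-\gamma Bg_k|^2=1-\kappa|g_k|^2 .$$
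The radii $p_k=\prod_{j\ge k}(1-\kappa|g_j|^2)^{-1/2}$ decrease strictly to $1$, and $p_0\le\sqrt2$.

Define a continuous function $\lambda:[0,2]\to\mathbb C$ by
$$\lambda=\zeta\ \text{ on }[0,\tfrac12],\qquad\lambda(1)=1,\qquad\lambda(p_k)=1-g_k,$$
taking it affine on $[\frac12,1]$ and on each $[p_{k+1},p_k]$, and constant on $[p_0,2]$. Set
$$K=\{u\in\mathbb C:|u|\le2\},\qquad T(u)=\lambda(|u|)u,\qquad u^0=p_0 .$$

**Lemma 6** *Example 2 belongs to $\mathcal P(4)$, is $\min(\zeta,\frac12)$-strongly monotone, and has $S^*=\{0\}$. Algorithm 1 rejects no trial, and $\rho_k=1$ for all $k$. Every point $v$ visited in iteration $k$ satisfies*
$$R(v)\ge\frac{\zeta(1-\zeta)}{A+t_k}. \tag{10}$$
*The cluster points of $\{u^k\}$ form the whole unit circle.*

*Proof* We have $|g_k-g_{k+1}|\le\kappa|g_k|^2/8$ and $p_k-p_{k+1}\ge\kappa p_k|g_k|^2/2$. Hence $r|\lambda'(r)|\le1/4$ for $r>1$, wherever the derivative exists, and $T$ is Lipschitz. Off the origin and countably many circles,
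$$T'(u)v=\lambda(|u|)v+\lambda'(|u|)\langle u,v\rangle u/|u| .$$
For $|u|>1$ this gives $\langle T'(u)v,v\rangle\ge|v|^2/2$. For $|u|<1$ the function $\lambda$ is real and nondecreasing, so $\langle T'(u)v,v\rangle\ge\zeta|v|^2$. In both regions $\|T'(u)\|\le3$. Integrating along segments, and noting that $|T|\le5/2$ and $T(0)=0$, proves the first sentence. Since $|1-\lambda|\le1$, we also have $R=|T|$ on $K$.

Suppose that $|u|=p_k$ and $\rho=1$, and write $g=g_k$. Then $\tilde u=gu$ has modulus less than $1/2$. Thus
$$a=(1-g)u,\qquad b=\zeta gu,\qquad\bar u=(1-\zeta)gu,$$
and
$$\langle a,b\rangle=\zeta(A-1)|gu|^2=\frac{1+\zeta}{1-\zeta}|b|^2. \tag{11}$$
Since $T(u)-T(\tilde u)=a-b$ and $T(\tilde u)-T(\bar u)=\zeta b$, the numerator of $r_1$ is $|(1-\zeta)\langle a,b\rangle-(1+\zeta)|b|^2|=0$. Also $r_2=\zeta$. The trial is accepted, and Step 5 keeps $\rho=1$.

The vector $\alpha_1^*d_1$ is the orthogonal projection of $u-\bar u$ on the line $\mathbb R\,gu$, which is $Bgu$. Moreover, $|1-sBg|\le1$ for $0\le s\le2$. Lemma 5(a) gives
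$$u^{k+1}=(1-\gamma Bg_k)u^k,\qquad|u^{k+1}|=p_{k+1}.$$
By induction, these formulas hold for all $k$. Of the three visited points, $\bar u^k$ has the smallest residual, namely $\zeta(1-\zeta)|g_k|p_k$. This proves (10).

Finally, $t_k\to\infty$ and $\arg(1-\gamma Bg_k)\sim\gamma B/t_k$. These angles tend to zero, and their sum diverges because $t_k\le t_0+\kappa k/8$. As $p_k\to1$, the last claim follows. □

**Theorem 4** *For all admissible parameters, the following hold for Algorithm 1 on suitable $\min(\zeta,\frac12)$-strongly monotone planar problems in $\mathcal P(4)$, with $\rho_k\equiv1$.*

(i) *For every positive, nonincreasing, square-summable sequence $\{s_k\}$, there are a problem, a starting point and $c'>0$ such that, for every $k$, all points visited in iterations $0,\dots,k$ have residual at least $c's_k$.*

(ii) *For every sufficiently small $\varepsilon$, there are a problem and a starting point with $N(\varepsilon)\ge c\varepsilon^{-2}$.*

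*Proof* (i) Put $q_k=\min_{0\le j\le k}\{1/s_j+\kappa(k-j)/8\}$. Then $q_k\le1/s_k$, and
$$q_{k+1}=\min\{q_k+\kappa/8,\ 1/s_{k+1}\}\in[q_k,q_k+\kappa/8].$$
Also $q_k\ge\min\{1/s_{\lceil k/2\rceil},\kappa k/16\}$, so $\sum q_k^{-2}<\infty$. By dominated convergence, $t_k=t+q_k$ satisfies (9) for large $t$. Since $A+t_k\le((A+t)s_0+1)/s_k$, the claim follows from (10).

(ii) Let $t=\zeta(1-\zeta)/(2\varepsilon)$ and $J=\lfloor\delta_0t^2/2\rfloor$, and take $t_k=t+\frac\kappa8\max(0,k-J+1)$. For small $\varepsilon$ we have $t>A$ and $\sum t_k^{-2}\le\delta_0/2+8/(\kappa t)\le\delta_0$. By (10), $N(\varepsilon)\ge J$. □

**Remark 2** The statement of [12, Theorem 3] concerns $\{\tilde u^k\}$ and is consistent with Example 2. Its proof also asserts that $\{u^k\}$ converges to a solution, and [12, (35)] asserts that $\Theta_k\ge c\|u^k-\tilde u^k\|^2$. Example 2 disproves both assertions. The valid estimate is (5).

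### 4.3 Monotone affine problems

In the next two examples the iterates follow a rotation of frequency $\omega$. Trial points that reach the boundary of $K$ force the accepted step down to order $\omega$. The progress per iteration is then of order $\omega^4$.

**Example 3** Let $h=\zeta^2/20$ and $\delta=2\omega/h$, with $\omega>0$ small. On $\mathbb C^2\times\mathbb R^2$, put
$$T(x,w,y,z)=(i\omega x,\ -i\omega w/h^2,\ -z,\ y),\qquad K=\operatorname{conv}(D\cup E),$$
$$D=\{(\xi,0,0,0):|\xi|\le1-h\},\qquad E=\{(\xi,h\xi,h,z):|\xi|\le1,\ -\delta\le z\le0\}.$$
Start from $u^0=(1-2h,0,0,0)$.

**Example 4** Suppose that $\theta>0$. Let $h=\min(\theta,1-\theta)/6$, let $\omega=\zeta\theta^j$ with $j$ a large integer, and let $\chi=h\omega$. On $\mathbb C\times\mathbb R^2$, put
$$T(x,y,z)=(i\omega x,\ -z,\ 1+y),\qquad K=\{|x|\le1\}\times W,$$
$$W=\{(y,z):|y|\le1,\ \max(0,\chi y)\le z\le1\}.$$
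Let $\rho_*$ be the integer power of $\theta$ in $[2\omega,2\omega/\theta)$, and let $y_0=-\rho_*\omega$. Start from $u^0=(h,y_0,\omega)$.

Both operators have skew-symmetric matrices, so they are monotone. Both problems belong to $\mathcal P(4)$ for small $\omega$.

**Theorem 5** *Let $\theta\beta_2=0$. For every sufficiently small $\varepsilon$, there are a monotone affine problem in $\mathcal P(4)$, of dimension at most six, and a starting point for which Algorithm 1 has $N(\varepsilon)\ge c\varepsilon^{-4}$.*

*Proof* Throughout, $\omega$ is sufficiently small in terms of the parameters.

*Case 1: $\theta=0$.* We use Example 3. Let $u=(x,0,0,0)$ with $1-3h\le|x|\le1-2h$.

For a trial $\rho\le1$, the points described in Lemma 5(c) lie in $D$. The trial is accepted, Lemma 5(a) applies, and the next iteration begins with $\tau=\zeta/\omega$. This covers iteration $0$.

Now consider the trial $\tau$. Write $u-\tau T(u)=(s\hat x,0,0,0)$ with $|\hat x|=1$, where
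$$s=|x|\sqrt{1+\zeta^2}\ge(1-3h)(1+8h)\ge1+2h .$$
We claim that
$$\tilde u=(\hat x,h\hat x,h,0),\qquad\bar u=(\hat x,h\hat x,h,-\delta). \tag{12}$$
It suffices to check (2) on $D$ and $E$. For the first projection, the difference vector is $n_1=((s-1)\hat x,-h\hat x,-h,0)$, and
$$\langle n_1,v-\tilde u\rangle=\begin{cases}(s-1)(\langle\hat x,\xi\rangle-1)+2h^2\le0,&v\in D,\\(s-1-h^2)(\langle\hat x,\xi\rangle-1)\le0,&v\in E.\end{cases}$$
For the second, it is $n_2=(-i\zeta\hat x,\ i\zeta\hat x/h,\ 0,\ \delta-\tau h)$. Since $\tau h\delta=2\zeta$,
$$\langle n_2,v-\bar u\rangle=\begin{cases}-\zeta\langle i\hat x,\xi\rangle+\delta^2-2\zeta\le0,&v\in D,\\(\delta-\tau h)(z+\delta)\le0,&v\in E.\end{cases}$$
On $E$, the contributions of the two rotations cancel. This proves (12).

Thus $b=(0,0,0,\delta)$ and $\langle b,Ma\rangle=-h\delta$. Lemma 5(b) gives $r_1=2\tau h/\delta>2$, so the trial is rejected. The next trial is $\sigma\delta/(2h)=\sigma\omega/h^2\le1$, which is accepted.

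Put $\varphi=\sigma\omega^2/h^2$. By Lemma 5(c) and induction, as long as $4\omega^2+4k\varphi^2\le h$, we have $u^k=(x^k,0,0,0)$ with
$$(1-2h)^2\ge|x^k|^2\ge(1-2h)^2(1-4\omega^2-4k\varphi^2)\ge(1-3h)^2 .$$
This covers all $k\le c\omega^{-4}$.

Every point $v$ visited in these iterations has a first component $\xi$ with $|\xi|\ge1-3h$. For $v'=(-i(1-h)\xi/|\xi|,0,0,0)\in D$, skew symmetry gives
$$\langle T(v),v-v'\rangle=(1-h)\omega|\xi|>0.8\,\omega .$$
By Lemma 1(c), $R(v)>\omega/10$. Take $\omega=10\varepsilon$.

*Case 2: $\theta>0$ and $\beta_2=0$.* We use Example 4. Let $u=(x,y_0,\omega)$ with $h/2\le|x|\le h$. Let the trial $\rho$ be an integer power of $\theta$ in $[\rho_*,\zeta/\omega]$. Both $1$ and $\zeta/\omega$ are of this form.

The $x$-components of the predictors have moduli between $|x|$ and $2h$, so the projection does not affect them. The $(y,z)$-component of $u-\rho T(u)$ is
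$$(Y,Z)=\big((\rho-\rho_*)\omega,\ \omega-\rho(1+y_0)\big),\qquad-\rho\le Z\le0 .$$

If $\rho=\rho_*$, both predictors have $(y,z)$-component zero, and so do $b$ and $d=d_1$. Therefore $r_1$, $r_2$ and $\alpha_1^*$ are those of Lemma 5(c), with $\varphi=\rho_*\omega<2\omega^2/\theta$. The trial is accepted, the correction changes only $x$, and the next iteration begins with $\zeta/\omega$.

If $\rho\ge\rho_*/\theta$, then $6\rho\chi\le Y\le1$, so $5\rho\chi\le Y+\chi Z\le1$. Put $f=(1,\chi)/(1+\chi^2)$. The point $(Y,Z)$ lies below the line $z=\chi y$. Its projection $(Y+\chi Z)f$ on this line belongs to $W$, and hence is its projection on $W$.

On the part of this line with $y\ge0$, the vector $(-z,1+y)$ has inner product $\chi$ with $(1,\chi)$ and positive inner product with $(-\chi,1)$. The second predictor therefore has $(y,z)$-component $(Y+\chi Z-\rho\chi)f$, and that of $b$ is $\rho\chi f$. By Lemma 5(c), the $x$-components contribute a nonpositive amount to $\langle b,Ma\rangle$. Hence
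$$\langle b,Ma\rangle\le\rho\chi\,\frac{-\omega+\chi y_0}{1+\chi^2}\le-\frac{\rho\chi\omega}2,\qquad\|b\|^2\le2\rho^2\omega^2h^2+\rho^2\chi^2=3\rho^2\chi^2 .$$
Thus $r_1\ge1/(3h)\ge2/\theta$. The trial is rejected and is multiplied by exactly $\theta$.

Each iteration therefore accepts $\rho_*$. By induction, $|x^k|^2\ge h^2(1-4k\varphi^2)\ge h^2/4$ for $k\le3/(16\varphi^2)$. The $x$-component of $e(v,1)$ shows that every point visited in these iterations has $R(v)\ge h\omega/2$. Choose $j$ so that $2\varepsilon/h<\omega\le2\varepsilon/(\theta h)$. □

Theorems 1, 4(ii) and 5 give matching bounds.

**Corollary 1** *Fix admissible parameters, $\Lambda\ge4$ and $0<m\le\min(\zeta,\frac12)$. As $\varepsilon\to0$, the supremum of $N(\varepsilon)$ for Algorithm 1, over all starting points and the indicated problems in $\mathcal P(\Lambda)$, has the exact order shown in Table 1.*

**Table 1** Worst-case order of $N(\varepsilon)$, for either step length

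| Parameters | Pseudomonotone | Monotone | $m$-strongly monotone |
|---|---|---|---|
| $\theta=0$ (the method of [12]) | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |
| $\theta>0$, $\beta_2=0$ | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |
| $\theta>0$, $\beta_2>0$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

The same examples show that each of the three conditions in Theorem 2 is needed.

**Proposition 1** *Let $\Lambda\ge4$. Algorithm 2 satisfies (8) with one constant $c>0$ for all problems in $\mathcal P(\Lambda)$ and all starting points if and only if $\theta>0$, $\beta_2>0$ and $\nu_0<1$.*

*Proof* Sufficiency is Theorem 2. For necessity, note that a run of Algorithm 1 whose accepted trials satisfy (6) is also a run of Algorithm 2.

Let $\theta\beta_2=0$. At the accepted trials in the proof of Theorem 5, the ratio $\rho\|T(u)-T(\tilde u)\|/\|a\|$ is at most $\omega$ in Case 1 and at most $\rho_*$ in Case 2. So (6) holds for small $\omega$, and the bound $N(\varepsilon)\ge c\varepsilon^{-4}$ persists. This contradicts (8), which implies $N(\varepsilon)\le C\varepsilon^{-2}$.

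Let $\nu_0\ge1$. In Example 2, (11) gives $|T(u)-T(\tilde u)|=|a-b|\le|a|$, so (6) holds. There $R(u^k)\ge3/4$ while $\Theta_k\to0$, which again contradicts (8). □
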